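\documentclass[11pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\interior}{\operatorname{int}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\epi}{\operatorname{epi}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}
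\newcommand{\argmin}{\operatorname*{argmin}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}

\title[Limit Shapes and Escape Exponents]
{Limit Shapes and Escape Exponents at the Attainment Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We describe how the minimizers of inward linear tilts of a closed convex function escape to infinity when its infimum is finite but unattained. Nguyen obtained direction, radius, and value laws from a uniform power expansion along rays. We replace that hypothesis by necessary and sufficient conditions. Almost every tilt selects a direction if and only if the normalized sublevel sets converge, whatever the rate of decay. Nguyen's laws hold if and only if, in addition, one scalar function has a power tail. Both conditions hold automatically for semialgebraic functions. For these we construct a quasi-homogeneous model that also governs the transverse coordinates of the minimizers and a class of tangential perturbations. Finally, we determine which escape exponents occur over any given product of semidefinite and Lorentz cones. With $k$ Lorentz cones they are exactly the fractions $p/q\in(0,1)$ with $q\leq2^k$. With one matrix inequality of order $n$ they are exactly the fractions $p/(2q)\in(0,1)$ with $q\leq2^{n-2}$.
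\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

When a closed convex function has a nonempty compact set of minimizers, the minimizers of its small linear perturbations stay close to that set \cite{R1970,RW1998}. When the infimum is finite but unattained, a suitable perturbation restores solvability, but the solutions diverge as the perturbation is removed. One then wants to know in which direction they diverge, how fast, and at what cost in the optimal value.

Let $g$ be convex with unattained infimum $0$, let $\cU$ be the set of unit vectors at which the recession function $g^\infty$ vanishes, and let $h$ be a linear functional that is positive on $\cU$. Write $m_h(\mu)$ for the minimum of $g+\mu h$ and $x_\mu$ for a minimizer. Nguyen \cite[Theorem~4.3]{N2026} answered the three questions for finite $g$ satisfying
\begin{equation}\label{eq:ray-expansion}
 g(ru)=r\,g^\infty(u)+\bigl(\kappa_0(u)+o(1)\bigr)r^{-\nu}
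 \qquad(r\to\infty)
\end{equation}
uniformly on the unit sphere, where $\nu>0$, $g^\infty$ is finite, and $\kappa_0$ is positive and continuous. With $\theta=1/(\nu+1)$, that theorem says that $\norm{x_\mu}$ has order $\mu^{-\theta}$, that $m_h(\mu)$ is asymptotic to a multiple of $\mu^{1-\theta}$, and that the limiting directions minimize $\kappa_0^\theta h^{1-\theta}$ on $\cU$.

Hypothesis \eqref{eq:ray-expansion} is restrictive. It prescribes the behavior of $g$ in directions that the minimizers never approach, and it is destroyed by translation: it holds for $g(x)=\sqrt{1+x^2}-x$, but fails for $g(x-1)$ at $u=-1$. It also excludes constraints, tails that are not powers, and problems in which the infimum is not approached along any half-line.

Diverging solution paths have been studied in learning theory as well. For empirical risks, Ji, Dud\'ik, Schapire, and Telgarsky \cite{JDST2020} treat the directional convergence of norm-constrained minimizers for exponential and polynomial loss tails, and give a loss for which it fails. Dud\'ik, Schapire, and Telgarsky \cite{DST2022} develop a compactification that contains minimizers at infinity. Pesme, Dragomir, and Flammarion \cite{PDF2024} analyze mirror flow through the limit of the normalized high sublevel sets of a coercive potential, and show that this limit exists in o-minimal structures. We use the same idea for the low, unbounded sublevel sets of $g$. Put
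\[
 d(r):=\min_{\norm x\leq r}g(x),
 \qquad
 A_r:=r^{-1}\{g\leq d(r)\}.
\]

Our first result, Theorem~\ref{thm:selection}, says that almost every inward tilt selects a direction \emph{if and only if} $A_r$ converges as $r\to\infty$. In that case the limiting directions of every inward tilt $h$ are found by minimizing $h$ over the limit set, and the value and radius are given by a scalar problem for $d$. No rate of decay is assumed, and $g$ may take the value $+\infty$. Theorem~\ref{thm:power} then gives the exact range of validity of the power laws of \cite{N2026}. They hold if and only if $A_r$ converges and $d(r)\sim cr^{-\nu}$. The value law for a dense set of tilts already implies the direction and radius laws for all tilts. Nguyen's theorem follows as Corollary~\ref{cor:ray}.

For semialgebraic $g$ these conditions are automatic, and much more can be said. Theorem~\ref{thm:model} provides a point $x^0$, a diagonalizable operator $\Gamma$, and a convex function $G$, all independent of $h$, such that
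\[
 x_\mu=x^0+\mu^{-\theta\Gamma}y_\mu,
\]
where $y_\mu$ approaches the minimizers of a linear tilt of $G$. The escape direction accounts only for the largest eigenvalue of $\Gamma$. The other eigenvalues give the exact orders of the remaining axes of the near-optimal set. The model is a nonsmooth counterpart, at infinity, of Schulz's quasi-homogeneous principal part of a smooth convex function of finite type \cite{S1991}.

The last result concerns conic programs. For the ellipsoidal second-order cone program of \cite{N2026} one has $\theta=1/2$. Theorem~\ref{thm:conic} characterizes the exponents that occur over an arbitrary product of semidefinite and Lorentz cones, with any number of auxiliary variables and linear inequalities. In the two basic cases the possible values of $\theta$ are exactly
\[
 \Bigl\{\frac pq:0<p<q\leq2^k\Bigr\}
 \quad\text{and}\quad
 \Bigl\{\frac p{2q}:1\leq q\leq2^{n-2},\ 0<p<2q\Bigr\},
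\]
for $k$ Lorentz cones and for one matrix inequality of order $n$, respectively. Powers of two also appear in Sturm's error bound \cite{S2000} and in the growth estimates of Pataki and Touzov for strictly feasible points \cite{PT2024}, which concern different quantities. The combinatorial objects we need are Reznick's mediated sets \cite{R1989}. They were used to write geometric means through inequalities $x_ix_j\geq x_l^2$ by Wang \cite{W2024}, building on Morenko, Vinel, Yu, and Krokhmal \cite{MVYK2013}; see also \cite{BM2024}. We take the combinatorics from these works. Our contribution is to show that an arbitrary conic representation of $g$ produces such a configuration at infinity. The proof rescales shrinking caps of a convex set, in the spirit of Benz\'ecri \cite{B1960}.

Section~\ref{sec:preliminaries} sets up the normalized sublevel sets. The two equivalences are proved in Sections~\ref{sec:selection} and~\ref{sec:power}. Section~\ref{sec:model} treats definable and semialgebraic functions, and Section~\ref{sec:conic} treats conic programs.

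\section{Preliminaries on sublevel sets}\label{sec:preliminaries}

Let $X$ be a real normed space of finite dimension $N$, with unit sphere $S$ and dual norm $\norm{\cdot}_*$. A function is \emph{coercive} if its sublevel sets are bounded. We write $a\asymp b$ when $a/b$ stays between two positive constants. Sets converge in the Painlev\'e--Kuratowski sense \cite[Chapter~4]{RW1998} unless stated otherwise. The following assumption is in force everywhere.

\begin{assumption}\label{ass:standing}
The function $g:X\to[0,\infty]$ is closed, proper, and convex, its infimum is $0$ and is not attained, and the cone $K:=\{g^\infty\leq0\}$ contains no line.
\end{assumption}

In \cite{N2026}, $g=f-p_0+f^*(p_0)$ for a finite convex $f$. To minimize a linear function over a closed convex set, one takes $g$ to be the optimality gap on the set and $+\infty$ elsewhere. Put
\[
 \cU:=K\cap S,\qquad
 \Omega:=\{h\in X^*:h>0\text{ on }\cU\},\qquad
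 m_h(\mu):=\inf_X\,(g+\mu h).
\]
The elements of $\Omega$, the interior of the dual cone of $K$, are the \emph{inward tilts}. The condition on $K$ says only that $\Omega\neq\emptyset$. If $h\notin\Omega$, the minimizer set of $g+\mu h$ is empty or unbounded for every $\mu>0$.

For $\eps>0$, the set $L_\eps:=\{g\leq\eps\}$ has recession cone $K$, and $\dist(0,L_\eps)\to\infty$ as $\eps\downarrow0$. By \cite[Theorems~8.2 and 8.7]{R1970},
\begin{equation}\label{eq:recession}
 \sup_jg(x_j)<\infty,\quad r_j\to\infty,\quad x_j/r_j\to y
 \quad\Longrightarrow\quad y\in K.
\end{equation}

Fix $r_0>\dist(0,\dom g)$. On $[r_0,\infty)$ the function $d(r)=\min_{\norm x\leq r}g(x)$ is convex, continuous, and positive, and it tends to $0$. It is therefore strictly decreasing. For $r>r_0$, the set $A_r=r^{-1}L_{d(r)}$ thus satisfies $\dist(0,A_r)=1$. For a closed convex set $A$ write
\[
 \sigma_A(h):=\inf_Ah,\qquad F_A(h):=\argmin_Ah,
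\]
and abbreviate $\sigma_r:=\sigma_{A_r}$ and $F_r:=F_{A_r}$. Let $h\in\Omega$ and $c_h:=\frac12\min_{\cU}h$. By \eqref{eq:recession}, for all large $r$,
\begin{equation}\label{eq:h-bounds}
 h(y)\geq c_h\norm y\quad(y\in A_r),
 \qquad
 c_h\leq\sigma_r(h)\leq\norm h_*.
\end{equation}

Tilted minimizers correspond to exposed faces of the sets $A_r$.

\begin{lemma}\label{lem:correspondence}
Let $h\in\Omega$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For small $\mu>0$, the function $g+\mu h$ is coercive. If $x_\mu$ is any minimizer, then $\tau_\mu:=d^{-1}(g(x_\mu))\to\infty$ as $\mu\downarrow0$, and $x_\mu/\tau_\mu\in F_{\tau_\mu}(h)$. Moreover,
\begin{equation}\label{eq:scalar}
 m_h(\mu)=\min_{r>r_0}\{d(r)+\mu r\sigma_r(h)\},
\end{equation}
and the minimum is attained at $r=\tau_\mu$.
\item For small $\eps>0$ there is $\mu(\eps)>0$, tending to $0$ with $\eps$, such that every minimizer of $h$ on $L_\eps$ minimizes $g+\mu(\eps)h$. Moreover,
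\begin{equation}\label{eq:lagrange}
 \min_{L_\eps}h=\max_{\lambda>0}\lambda\bigl(m_h(1/\lambda)-\eps\bigr).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $g^\infty$ is nonnegative and lower semicontinuous, and it is positive on the compact set $S\cap\{h\leq0\}$. Hence there is $\mu_0>0$ with $g^\infty+\mu h>0$ on $S$ for $0<\mu\leq\mu_0$. This gives coercivity. Writing $g+\mu h$ as a convex combination of $g$ and $g+\mu_0h$, we get
\[
 (1-\mu/\mu_0)\,g(x_\mu)\leq m_h(\mu)-(\mu/\mu_0)\,m_h(\mu_0).
\]
Since $\limsup_{\mu\downarrow0}m_h(\mu)\leq\inf g=0$, it follows that $g(x_\mu)\to0$ and $\tau_\mu\to\infty$. The point $x_\mu$ minimizes $h$ on $L_{g(x_\mu)}$, so the expression in braces in \eqref{eq:scalar} equals $m_h(\mu)$ at $r=\tau_\mu$. Testing with points of $L_{d(r)}$ shows that it is at least $m_h(\mu)$ for every $r$.

(ii) The minimum $R(\eps):=\min_{L_\eps}h$ exists because $g+\mu_0h$ is coercive. The function $R$ is convex on $(0,\infty)$, and $R(\eps)\to\infty$ as $\eps\downarrow0$ by \eqref{eq:h-bounds}. Choose $-\lambda\in\partial R(\eps)$. Then $\lambda\geq(R(\eps)-R(1))/(1-\eps)\to\infty$. For $x\in\dom g$,
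\[
 h(x)+\lambda g(x)\geq R(g(x))+\lambda g(x)\geq R(\eps)+\lambda\eps,
\]
and equality must hold when $x$ minimizes $h$ on $L_\eps$. So $\mu(\eps):=1/\lambda$ has the required property, and $R(\eps)=\lambda(m_h(1/\lambda)-\eps)$. For any other $\lambda>0$, testing with the same $x$ gives $\lambda m_h(1/\lambda)\leq R(\eps)+\lambda\eps$.
\end{proof}

A \emph{cluster shape} is a limit of $A_{r_j}$ along a sequence $r_j\to\infty$. By \cite[Theorem~4.18]{RW1998}, every such sequence has a subsequence along which the sets converge. If $A_r$ converges as $r\to\infty$, its limit is the \emph{limit shape} of $g$. This happens exactly when there is only one cluster shape.

\begin{lemma}\label{lem:shapes}
Let $A=\lim_jA_{r_j}$ be a cluster shape.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The set $A$ is closed and convex, $A\subset K$, $A+K=A$, and $\dist(0,A)=1$.
\item For $h\in\Omega$, the set $F_A(h)$ is nonempty and compact, and $\sigma_{r_j}(h)\to\sigma_A(h)>0$. Any sequence $y_j\in F_{r_j}(h)$ is bounded and has its cluster points in $F_A(h)$.
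\item If $A'$ is a cluster shape and $\sigma_{A'}/\sigma_A$ is constant on a dense subset of $\Omega$, then $A'=A$.
\end{enumerate}
\end{lemma}

\begin{proof}
The inclusion $A\subset K$ follows from \eqref{eq:recession}, and the rest of (i) is inherited from the sets $A_r$. The first inequality in \eqref{eq:h-bounds} passes to $A$, so $F_A(h)$ is nonempty and compact and $\sigma_A(h)>0$. Approximating points of $A$ gives $\limsup\sigma_{r_j}(h)\leq\sigma_A(h)$. The $y_j$ are bounded by \eqref{eq:h-bounds}, and their cluster points lie in $A$. This proves (ii).

In (iii), continuity gives $\sigma_{A'}=b\,\sigma_A$ on $\Omega$ for some $b>0$. Both sides are closed concave functions that equal $-\infty$ outside $\cl\Omega$. They therefore agree everywhere, and $A'=bA$. Comparing distances to the origin gives $b=1$.
\end{proof}

Sets as in (i) are pseudo-cones in the terminology of Schneider \cite{S2024}, except that $K$ may have empty interior here.

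\section{Directional selection under inward tilting}\label{sec:selection}

We say that $h\in\Omega$ \emph{selects the direction} $u\in S$ if $x_\mu/\norm{x_\mu}\to u$ as $\mu\downarrow0$ for every choice of minimizers $x_\mu$. Whether $h$ selects a direction does not depend on the norm. Define
\[
 \omega(\mu):=\min_{r\geq r_0}\{d(r)+\mu r\},
\]
and let $\rho(\mu)$ be the smallest minimizer. Then $\omega(\mu)\to0$ and $\rho(\mu)\to\infty$ as $\mu\downarrow0$, and
\begin{equation}\label{eq:omega}
 \min\{1,\lambda\}\,\omega(\mu)\leq\omega(\lambda\mu)\leq\max\{1,\lambda\}\,\omega(\mu)
 \qquad(\lambda>0).
\end{equation}

\begin{theorem}\label{thm:selection}
The following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The function $g$ has a limit shape $A$.
\item Lebesgue-almost every $h\in\Omega$ selects a direction.
\item The tilts that select a direction are dense in $\Omega$.
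\end{enumerate}
Suppose that they hold. Let $h\in\Omega$ be arbitrary, put $\sigma:=\sigma_A(h)$, and let $x_\mu$ and $\tau_\mu$ be as in Lemma~\ref{lem:correspondence}. Then, as $\mu\downarrow0$,
\begin{equation}\label{eq:general-laws}
 \dist\bigl(x_\mu/\tau_\mu,F_A(h)\bigr)\to0,
 \qquad
 m_h(\mu)\sim\omega(\sigma\mu).
\end{equation}
Moreover, for each $\lambda>1$ and all sufficiently small $\mu$,
\begin{equation}\label{eq:general-radius}
 \lambda^{-1}\rho(\lambda\sigma\mu)\leq\tau_\mu\leq\lambda\,\rho(\sigma\mu/\lambda).
\end{equation}
\end{theorem}

\begin{proof}
Condition (a) is assumed in the first three steps.

\emph{Step 1: direction and value.}
By Lemma~\ref{lem:shapes}(ii), $\sigma_r(h)\to\sigma$. Together with Lemma~\ref{lem:correspondence}(i), the same statement gives the first part of \eqref{eq:general-laws}. Put $r=\rho(\sigma\mu)$. Then \eqref{eq:scalar} yields
\[
 \omega\bigl(\sigma_{\tau_\mu}(h)\mu\bigr)\leq m_h(\mu)
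 \leq\max\{1,\sigma_r(h)/\sigma\}\,\omega(\sigma\mu).
\]
Both $\tau_\mu$ and $r$ tend to infinity, so the value law follows from \eqref{eq:omega}.

\emph{Step 2: radius.}
Write $\tau=\tau_\mu$. Comparing $r=\tau$ with $r=\lambda\tau$ in \eqref{eq:scalar} gives, for small $\mu$,
\[
 d(\tau)-d(\lambda\tau)\leq(\sigma+o(1))\,\mu(\lambda\tau-\tau)
 <\lambda\sigma\mu(\lambda\tau-\tau).
\]
The convex function $d(r)+\lambda\sigma\mu r$ is thus larger at $\lambda\tau$ than at $\tau$. Hence $\rho(\lambda\sigma\mu)\leq\lambda\tau$. Comparing with $r=\tau/\lambda$ gives
\[
 d(\tau/\lambda)-d(\tau)\geq(\sigma+o(1))\,\mu(\tau-\tau/\lambda)
 >\lambda^{-1}\sigma\mu(\tau-\tau/\lambda),
\]
and in the same way $\rho(\sigma\mu/\lambda)\geq\tau/\lambda$. This proves \eqref{eq:general-radius}.

\emph{Step 3: almost every tilt selects.}
The set $F_A(h)$ is the superdifferential of the concave function $\sigma_A$ at $h$. It is a singleton for almost every $h\in\Omega$ \cite[Corollary~23.5.3 and Theorem~25.5]{R1970}. Since $0\notin A$, condition (b) follows from \eqref{eq:general-laws}. Clearly (b) implies (c).

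\emph{Step 4: the selected directions determine the shape.}
Assume (c), and let $A=\lim A_{r_j}$ be a cluster shape. Suppose that $h$ selects $u$, and choose $y_j\in F_{r_j}(h)$. By Lemma~\ref{lem:correspondence}(ii), the point $r_jy_j$ minimizes $g+\mu_jh$ for some $\mu_j\to0$. Hence $y_j/\norm{y_j}\to u$. A cluster point $y$ of $(y_j)$ lies in $F_A(h)$ and is a positive multiple of $u$. Consequently
\[
 v(h):=\frac{u}{h(u)}=\frac{y}{\sigma_A(h)}
\]
is a supergradient at $h$ of the concave function $\log\sigma_A$ on $\Omega$. This vector does not depend on $A$.

Let $A'$ be a second cluster shape, and let $h$ be a point at which both $\log\sigma_A$ and $\log\sigma_{A'}$ are differentiable. Take selecting tilts $h_i\to h$. By \cite[Corollary~24.5.1]{R1970}, the vectors $v(h_i)$ converge to both gradients at $h$. The locally Lipschitz function $\log\sigma_A-\log\sigma_{A'}$ therefore has zero gradient almost everywhere on the convex open set $\Omega$, so it is constant. Lemma~\ref{lem:shapes}(iii) gives $A=A'$, which proves (a).
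\end{proof}

The limit shape can fail to exist even when $d$ is an exact power.

\begin{example}\label{ex:no-shape}
The functions $\varphi_\pm(s):=(1\pm\frac12\sin\log s)/s$ are positive and decreasing on $(0,\infty)$. They are convex because $s^3\varphi_\pm''(s)=2\pm\frac12(\sin\log s-3\cos\log s)>0$. Let $g(x)=\varphi_+(x_1)+\varphi_-(x_2)$ on the open positive quadrant and $g=+\infty$ elsewhere. In the maximum norm, $d(r)=2/r$. The set $A_r$ is periodic in $\log r$. Its normal line at the boundary point $(1,1)$ is spanned by $(1+\beta,1-\beta)$, where $\beta=\frac12(\sin\log r-\cos\log r)$. Thus $A_r$ does not converge, and there is a nonempty open set of inward tilts that select no direction.
\end{example}

\section{Characterization of the power scaling laws}\label{sec:power}

Given $\nu>0$, put $\theta:=1/(\nu+1)$ and $C_\nu:=(\nu+1)\nu^{-\nu/(\nu+1)}$. The role of the coefficient in \eqref{eq:ray-expansion} is taken by
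\begin{equation}\label{eq:kappa}
 \kappa(u):=\liminf_{r\to\infty,\ v\to u}r^\nu g(rv)\in[0,\infty],
 \qquad u\in\cU,
\end{equation}
which is defined for every $g$. For $h\in\Omega$ we follow \cite{N2026} and set
\[
 M(u):=\kappa(u)^\theta h(u)^{1-\theta},\qquad
 M_*:=\inf_{\cU}M,\qquad
 \cU_*:=\argmin_{\cU}M.
\]

\begin{theorem}\label{thm:power}
For each $\nu>0$ the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The function $g$ has a limit shape $A$, and $d(r)\sim cr^{-\nu}$ for some $c>0$.
\item For a dense set of $h\in\Omega$, the quantity $\mu^{\theta-1}m_h(\mu)$ has a limit in $(0,\infty)$ as $\mu\downarrow0$.
\item For a dense set of $h\in\Omega$, the quantity $\eps^{1/\nu}\min_{L_\eps}h$ has a limit in $(0,\infty)$ as $\eps\downarrow0$.
\end{enumerate}
Suppose that they hold. Let $h\in\Omega$ be arbitrary, and write a minimizer as $x_\mu=r_\mu u_\mu$ with $r_\mu=\norm{x_\mu}$. Then $0<M_*<\infty$ and
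\begin{equation}\label{eq:power-laws}
 m_h(\mu)\sim C_\nu M_*\mu^{1-\theta},
 \qquad
 \dist(u_\mu,\cU_*)\to0.
\end{equation}
If $\mu_j\downarrow0$ and $u_{\mu_j}\to\bar u$, then
\begin{equation}\label{eq:power-radius}
 \mu_j^\theta r_{\mu_j}\to\bigl(\nu\kappa(\bar u)/h(\bar u)\bigr)^\theta.
\end{equation}
The set $\cU_*$ is the radial projection of the compact convex set $F_A(h)$, and it is a singleton for almost every $h$.
\end{theorem}

We call $\theta$ the \emph{escape exponent} of $g$.

\begin{proof}
We use an elementary fact twice. Suppose that convex functions on $(0,\infty)$ converge pointwise to a finite function with a unique minimizer. Then their minima and minimizers converge to those of the limit.

\emph{Step 1: the coefficient in terms of the shape.}
Assume (a), and let $a(u):=\inf\{s>0:su\in A\}\in[1,\infty]$. We claim that
\begin{equation}\label{eq:kappa-shape}
 \kappa(u)=c\,a(u)^\nu\qquad(u\in\cU).
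\end{equation}
If $su\in A$, choose $y_\tau\in A_\tau$ with $y_\tau\to su$. Taking $r=s\tau$ and $v=y_\tau/s$ gives $r^\nu g(rv)\leq s^\nu\tau^\nu d(\tau)\to cs^\nu$. Conversely, suppose that $r_j\to\infty$, $v_j\to u$, and $r_j^\nu g(r_jv_j)\to b<\infty$. Then $\tau_j:=d^{-1}(g(r_jv_j))\to\infty$ and $c(r_j/\tau_j)^\nu\to b$. Since $(r_j/\tau_j)v_j\in A_{\tau_j}$, we obtain $(b/c)^{1/\nu}u\in A$. This proves the claim.

As $\nu\theta=1-\theta$, we have $M(u)=c^\theta(a(u)h(u))^{1-\theta}$. Put $\sigma=\sigma_A(h)$. Since $A\subset K$, it follows that $M_*=c^\theta\sigma^{1-\theta}$ and $F_A(h)=\{a(u)u:u\in\cU_*\}$. This gives the last assertion of the theorem.

\emph{Step 2: the three laws.}
Substitute $r=s\mu^{-\theta}$. Then $\mu^{\theta-1}(d(r)+\mu r)\to cs^{-\nu}+s$, and hence
\[
 \omega(\mu)\sim C_\nu c^\theta\mu^{1-\theta},
 \qquad
 \rho(\mu)\sim(\nu c/\mu)^\theta.
\]
Now \eqref{eq:general-laws} gives \eqref{eq:power-laws}, and in particular (b). Letting $\lambda\downarrow1$ in \eqref{eq:general-radius} gives $\tau_\mu\sim(\nu c/(\sigma\mu))^\theta$. If $u_{\mu_j}\to\bar u$, then \eqref{eq:general-laws} shows that $r_{\mu_j}/\tau_{\mu_j}\to\sigma/h(\bar u)=a(\bar u)$. Therefore
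\[
 \mu_j^\theta r_{\mu_j}\to a(\bar u)\Bigl(\frac{\nu c}{a(\bar u)h(\bar u)}\Bigr)^\theta
 =\Bigl(\frac{\nu c\,a(\bar u)^\nu}{h(\bar u)}\Bigr)^\theta,
\]
which is \eqref{eq:power-radius}.

\emph{Step 3: from values to sublevel sets.}
Suppose that $m_h(\mu)\sim b\mu^{1-\theta}$ with $b>0$. The function $\lambda m_h(1/\lambda)=\inf(\lambda g+h)$ is concave in $\lambda$. With $\lambda=s\eps^{-1/(1-\theta)}$,
\[
 \eps^{1/\nu}\lambda\bigl(m_h(1/\lambda)-\eps\bigr)\to bs^\theta-s
 \qquad(s>0).
\]
By \eqref{eq:lagrange}, $\eps^{1/\nu}\min_{L_\eps}h\to\max_{s>0}(bs^\theta-s)\in(0,\infty)$. Thus (b) implies (c).

\emph{Step 4: recovery of the shape and the tail.}
Assume (c), and denote the limit by $b(h)$. Taking $\eps=d(r)$ gives
\[
 r\,d(r)^{1/\nu}\sigma_r(h)\to b(h).
\]
If $A=\lim A_{r_j}$ is a cluster shape, then $r_jd(r_j)^{1/\nu}\to b(h)/\sigma_A(h)$. This ratio is therefore the same for all $h$ in the dense set. By Lemma~\ref{lem:shapes}(iii), there is only one cluster shape. It follows that $r\,d(r)^{1/\nu}$ has a positive finite limit, and (a) holds.
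\end{proof}

The selection theorem of \cite{N2026} is a special case.

\begin{corollary}\label{cor:ray}
If \eqref{eq:ray-expansion} holds, then Theorem~\ref{thm:power} applies with $\kappa=\kappa_0$ on $\cU$, and $g^\infty(u_\mu)=o(\mu)$.
\end{corollary}

\begin{proof}
The function $g^\infty$ is nonnegative and vanishes on $\cU$, so $\kappa=\kappa_0$ there. For $u\in\cU$ and $\delta>0$, the point $(1+\delta)(\kappa_0(u)/\eps)^{1/\nu}u$ lies in $L_\eps$ for small $\eps$. Conversely, points $ru\in L_\eps$ with $u\in S$ satisfy $\eps^{1/\nu}r\geq\kappa_0(u)^{1/\nu}-o(1)$, and their directions approach $\cU$ by \eqref{eq:recession}. Hence (c) holds with limit $\min_{\cU}\kappa_0^{1/\nu}h$.

Along a sequence with $u_\mu\to\bar u$, Step~2 above and \eqref{eq:kappa-shape} give
\[
 r_\mu^\nu g(x_\mu)=(r_\mu/\tau_\mu)^\nu\,\tau_\mu^\nu d(\tau_\mu)\to\kappa_0(\bar u).
\]
Comparison with \eqref{eq:ray-expansion} shows that $r_\mu^{\nu+1}g^\infty(u_\mu)\to0$. Finally, $r_\mu^{\nu+1}\asymp1/\mu$.
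\end{proof}

\section{Multiscale selection for semialgebraic functions}\label{sec:model}

We use standard facts about o-minimal expansions of the real field \cite{D1998}. Sets described by first-order formulas in definable data are definable. Definable families of nonempty sets have definable selections. Definable functions of one variable are eventually monotone and $C^1$, so bounded definable curves converge. In the semialgebraic case, an eventually positive function of $r$ is asymptotic to $cr^\gamma$ with $c>0$ and $\gamma\in\mathbb Q$ \cite{BCR1998}.

From now on the norm of $X$ is semialgebraic. This costs no generality, since condition (b) in each of Theorems~\ref{thm:selection} and~\ref{thm:power} is independent of the norm.

\begin{proposition}\label{prop:definable}
If $g$ is definable in an o-minimal expansion of the real field, then it has a limit shape $A$, and there is $\theta\in[0,1]$ such that
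\[
 \dist\bigl(x_\mu/\rho(\mu),\ \sigma_A(h)^{-\theta}F_A(h)\bigr)\to0
 \qquad\text{for every }h\in\Omega.
\]
If $g$ is semialgebraic, the conditions of Theorem~\ref{thm:power} hold for a rational $\nu>0$.
\end{proposition}

\begin{proof}
For $h\in\Omega$, the function $r\mapsto\sigma_r(h)$ is definable and eventually bounded, so it converges. By Lemma~\ref{lem:shapes}, there is only one cluster shape. The definable function $-\mu\rho'(\mu)/\rho(\mu)$ has a limit $\theta\in[0,\infty]$ as $\mu\downarrow0$. Since $\mu\rho(\mu)\leq\omega(\mu)\to0$, we have $\theta\leq1$. Integration gives $\rho(\lambda\mu)/\rho(\mu)\to\lambda^{-\theta}$. Hence $\tau_\mu\sim\sigma_A(h)^{-\theta}\rho(\mu)$ by \eqref{eq:general-radius}, and \eqref{eq:general-laws} applies. If $g$ is semialgebraic, then so is $d$, and $d(r)\sim cr^{-\nu}$.
\end{proof}

These laws describe $x_\mu$ up to an error $o(\norm{x_\mu})$. To resolve smaller scales we need coordinates adapted to $g$. They come from the next lemma, which is a real-variable form of the familiar principle that a subspace invariant under scaling is graded.

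\begin{lemma}\label{lem:splitting}
Let $|\cdot|_r$ be a semialgebraic family of norms on a finite-dimensional space $E$, and suppose that $|v|_{2r}\asymp|v|_r$ uniformly in $v$ for large $r$. Then there are a basis $(e_i)$ of $E$ and rational numbers $\gamma_i$ such that
\[
 \Bigl|\sum_ia_ie_i\Bigr|_r\asymp\max_i|a_i|r^{\gamma_i}
\]
uniformly in $(a_i)$ for large $r$. The basis may be chosen to contain a given nonzero vector.
\end{lemma}

\begin{proof}
Each $v\neq0$ has a rational exponent $\gamma(v)$ with $|v|_r\asymp r^{\gamma(v)}$. The sets $\{v:\gamma(v)\leq\gamma\}\cup\{0\}$ form a chain of subspaces. Build a basis by successive extension along this chain, inserting the given vector at its own level, and put $\gamma_i=\gamma(e_i)$. A nonzero combination of basis vectors of one exponent $\gamma$ then has exponent exactly $\gamma$.

The upper bound is the triangle inequality. Suppose that the lower bound fails. Then the semialgebraic function
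\[
 r\mapsto\min\Bigl\{\Bigl|\sum_ib_ir^{-\gamma_i}e_i\Bigr|_r:\max_i|b_i|=1\Bigr\}
\]
tends to $0$. A semialgebraic choice of minimizers converges to some $b\neq0$. By the upper bound, the curve $v(r)=\sum_ib_ir^{-\gamma_i}e_i$ satisfies $|v(r)|_r\to0$.

The curves with this property form a vector space. By hypothesis, that space is invariant under the operator $v(r)\mapsto v(2r)$. The nonzero components $r^{-\gamma}\sum_{\gamma_i=\gamma}b_ie_i$ of $v$ are eigenvectors of this operator with distinct eigenvalues $2^{-\gamma}$, so each of them lies in the space. This contradicts the choice of the basis.
\end{proof}

We also need the stability of convex minimization under epi-convergence \cite[7.32(c) and 7.33]{RW1998}. Let closed convex functions $\varphi_j$ epi-converge to a proper coercive function $\varphi$. Then their sublevel sets are eventually uniformly bounded, $\min\varphi_j\to\min\varphi$, and their minimizers approach $\argmin\varphi$. If $\beta_j\to\beta>\min\varphi$, it follows that $\{\varphi_j\leq\beta_j\}\to\{\varphi\leq\beta\}$ in the Hausdorff metric, because $\{\varphi<\beta\}$ is dense in the latter set.

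After a translation and restriction to the affine hull of $\dom g$, we may assume that $\dom g$ has nonempty interior. This changes $m_h(\mu)$ only by a multiple of $\mu$, so it does not affect $\nu$. We make this normalization in the rest of the paper.

\begin{theorem}\label{thm:model}
Let $g$ be semialgebraic, with escape exponent $\theta=1/(\nu+1)$. There are a point $x^0\in X$, a diagonalizable operator $\Gamma$ on $X$ with rational eigenvalues
\[
 1=\gamma_1\geq\gamma_2\geq\dots\geq\gamma_N\geq-\nu,
\]
and a closed convex function $G:X\to[0,\infty]$ with $\interior\dom G\neq\emptyset$, for which the following hold. Here $P$ is the spectral projection of $\Gamma$ for the eigenvalue $1$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The functions $g_r(y):=r^\nu g(x^0+r^\Gamma y)$ epi-converge to $G$ as $r\to\infty$. For $\lambda>0$ and $u\in\cU$,
\[
 G(\lambda^\Gamma y)=\lambda^{-\nu}G(y),
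 \qquad
 \kappa(u)=\inf\{G(y):Py=u\}.
\]
\item For every $h\in\Omega$, the function $G_h:=G+h\circ P$ is coercive, $\min G_h=C_\nu M_*$, and
\[
 \dist\bigl(\mu^{\theta\Gamma}(x_\mu-x^0),\ \argmin G_h\bigr)\to0.
\]
\item For $h\in\Omega$ and $\delta>0$, let $\mathcal N_\mu:=\{g+\mu h\leq(1+\delta)m_h(\mu)\}$. Then $\mu^{\theta\Gamma}(\mathcal N_\mu-x^0)$ converges in the Hausdorff metric to $\{G_h\leq(1+\delta)\min G_h\}$, a compact convex set with nonempty interior. In particular, the semiaxes of the John ellipsoid of $\mathcal N_\mu$ have the exact orders $\mu^{-\theta\gamma_1},\dots,\mu^{-\theta\gamma_N}$, and the numbers $\gamma_i$ depend only on $g$.
\item Let $q_r\in X^*$ be any family with $r^\nu q_r\circ r^\Gamma\to\eta$, where $G+\eta$ is coercive. Then $g+q_r$ has minimizers $x(r)$ for large $r$, the points $r^{-\Gamma}(x(r)-x^0)$ approach $\argmin(G+\eta)$, and
\[
 \min(g+q_r)=q_r(x^0)+r^{-\nu}\bigl(\min(G+\eta)+o(1)\bigr).
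\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: norms on affine functions.}
For an affine function $\ell$ on $X$, put
\begin{equation}\label{eq:affine-norm}
 \phi_r(x):=r^\nu g(x)+\frac{\norm x}r,
 \qquad
 |\ell|_r:=\sup_{x\in\dom g}\frac{|\ell(x)|}{\phi_r(x)}.
\end{equation}
Recall that $r^\nu d(r)\to c$. For large $r$ we have $\phi_r\geq\min\{1,r^\nu d(r)\}\geq c_0$ with a constant $c_0\in(0,1]$. Since also $\phi_r(x)\geq\norm x/r$, we get $|\ell|_r=O(r)$. On a fixed closed ball in $\interior\dom g$ we have $\phi_r=O(r^\nu)$, so $r^\nu|\ell|_r$ is bounded away from zero when $\ell\neq0$. Thus the $|\cdot|_r$ are norms. They satisfy the hypothesis of Lemma~\ref{lem:splitting}, because $\frac12\phi_r\leq\phi_{2r}\leq2^\nu\phi_r$.

Choose $b_r$ with $\norm{b_r}=r$ and $g(b_r)=d(r)$. Then $\phi_r(b_r)\leq c+2$ for large $r$, and hence $|1|_r\asymp1$. Let $D_r:=\{\phi_r\leq c+3\}$. For $x\in\dom g$ and $R=\max\{1,\phi_r(x)\}$, convexity gives $b_r+(x-b_r)/R\in D_r$. Therefore $|\ell(x)|\leq2R\max_{D_r}|\ell|$, where $R\leq\phi_r(x)/c_0$. We conclude that, uniformly in $\ell$,
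\begin{equation}\label{eq:norm-body}
 |\ell|_r\asymp\max_{D_r}|\ell|.
\end{equation}

\emph{Step 2: adapted coordinates.}
Lemma~\ref{lem:splitting} gives a basis $1,\ell_1,\dots,\ell_N$ of the affine functions, with exponents $0,\gamma_1,\dots,\gamma_N\in[-\nu,1]$. Order the $\gamma_i$ decreasingly. The linear parts of the $\ell_i$ form a basis of $X^*$, so the $\ell_i$ have a unique common zero $x^0$. Use the linear coordinates $y_i:=\ell_i(x^0+y)$, and let $\Gamma$ multiply $y_i$ by $\gamma_i$. Then $\ell_i(x^0+r^\Gamma y)=r^{\gamma_i}y_i$ and $r^{-1}r^\Gamma\to P$. Put $\widetilde D_r:=r^{-\Gamma}(D_r-x^0)$. By \eqref{eq:affine-norm} and \eqref{eq:norm-body},
\begin{equation}\label{eq:rescaled-bounds}
 \norm y\leq C\,\phi_r(x^0+r^\Gamma y),
 \qquad
 \max_{y\in\widetilde D_r}\Bigl|a_0+\sum_{i=1}^Na_iy_i\Bigr|\asymp\max_{0\leq i\leq N}|a_i|,
\end{equation}
with constants independent of large $r$. In particular the sets $\widetilde D_r$ are uniformly bounded. Since $b_r\in D_r$ has norm $r$, this forces $\gamma_1=1$.

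\emph{Step 3: the limit function.}
The distance from a fixed point to $\epi g_r$ is a bounded semialgebraic function of large $r$, so it converges. Hence $g_r$ epi-converges to a closed convex function $G\geq0$ \cite[Corollary~4.7 and Theorem~4.18]{RW1998}. On a Hausdorff cluster set of the convex sets $\widetilde D_r$ we have $G\leq c+3$. By the second part of \eqref{eq:rescaled-bounds}, that set lies in no affine hyperplane. Thus $\interior\dom G\neq\emptyset$. The identity $g_r(\lambda^\Gamma y)=\lambda^{-\nu}g_{\lambda r}(y)$ gives the homogeneity of $G$.

Let $y\in\dom G$, and choose $y_r\to y$ with $g_r(y_r)\to G(y)$. The points $x_r=x^0+r^\Gamma y_r$ satisfy $x_r/r\to Py$ and $r^\nu g(x_r)\to G(y)$. By \eqref{eq:recession} and \eqref{eq:rescaled-bounds},
\begin{equation}\label{eq:G-coercive}
 Py\in K,\qquad\norm y\leq C\bigl(G(y)+\norm{Py}\bigr).
\end{equation}
We also obtain $\kappa(u)\leq G(y)$ when $Py=u\in\cU$. Conversely, suppose that $r_j\to\infty$, $v_j\to u$, and $r_j^\nu g(r_jv_j)\to\kappa(u)<\infty$. By \eqref{eq:rescaled-bounds}, the points $r_j^{-\Gamma}(r_jv_j-x^0)$ are bounded. Any cluster point $y$ satisfies $Py=u$ and $G(y)\leq\kappa(u)$. This proves (i).

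\emph{Step 4: perturbed problems.}
In the setting of (iv), the functions
\[
 r^\nu\bigl((g+q_r)(x^0+r^\Gamma y)-q_r(x^0)\bigr)
 =g_r(y)+r^\nu q_r(r^\Gamma y)
\]
epi-converge to $G+\eta$. The stability statement recalled above gives (iv).

For $h\in\Omega$, take $r=\mu^{-\theta}$ and $q_r=\mu h=r^{-\nu-1}h$. Then $\eta=h\circ P$ and $r^\nu q_r(x^0)\to0$. Since $h\geq c_h\norm\cdot$ on $K$, \eqref{eq:G-coercive} shows that $G_h$ is coercive. Thus (iv) and \eqref{eq:power-laws} give (ii), and the convergence of sublevel sets gives the limit in (iii). That limit has interior points because $\min G_h>0$ and $\interior\dom G\neq\emptyset$. The last assertion of (iii) holds because the singular values of $r^\Gamma$ have the orders $r^{\gamma_i}$.
\end{proof}

\begin{example}[Tangential perturbation of the ellipsoidal model]
Let $g(x)=\sqrt{1+\norm x_2^2}-x_1$ with $x=(x_1,x')\in\R^N$ and $N\geq2$. Then $\nu=1$, $x^0=0$, $\Gamma=\operatorname{diag}(1,0,\dots,0)$, and
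\[
 G(y)=\frac{1+\norm{y'}_2^2}{2y_1}\quad(y_1>0),
 \qquad G(y)=+\infty\quad(y_1\leq0).
\]
The squared aspect ratio of $\mathcal N_\mu$ has order $1/\mu$, in agreement with the Hessian computation in \cite[Proposition~8.2]{N2026}. The perturbations $\mu x_1+\sqrt\mu\,b^{\trans}x'$ with $0<\norm b_2^2<2$ tend to zero tangentially to $\partial\Omega$. Part (iv) applies with $\eta=(1,b)$. It gives $\sqrt\mu\,x_1\to(2-\norm b_2^2)^{-1/2}$ and $x'\to-(2-\norm b_2^2)^{-1/2}b$.
\end{example}

\begin{example}[No minimizing half-line]
Let $g(x)=1/x_2$ on $\{x_1\geq x_2^2,\ x_2>0\}$ and $g=+\infty$ elsewhere. This function is constant on every half-line in its domain, so no expansion along rays detects its infimum. Here $\nu=1/2$, $\Gamma=\operatorname{diag}(1,\frac12)$, and $G=g$. For every inward tilt, the two coordinates of $x_\mu$ have the orders $\mu^{-2/3}$ and $\mu^{-1/3}$.
\end{example}

\section{Semidefinite and second-order cone programs}\label{sec:conic}

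Fix integers $n_1,\dots,n_k\geq2$ and write $\mathbf n=(n_1,\dots,n_k)$. A cone has \emph{type $\mathbf n$} if it has the form
\[
 \cK=\R_+^l\times\cK_1\times\dots\times\cK_k,
\]
where $l\geq0$ is arbitrary and each $\cK_j$ is either a real positive semidefinite cone of order at most $n_j$, order zero included, or a Lorentz cone of any dimension at least three. Such a cone is self-dual. Each of its faces is self-dual in its span and is linearly isomorphic to a cone of type $\mathbf n$. We say that $g$ has type $\mathbf n$ if
\[
 \epi g=\{(t,x):\cA(t,x,y)\in\cK\text{ for some }y\}
\]
for an affine map $\cA$ and a cone $\cK$ of type $\mathbf n$. Then $g$ is semialgebraic. We record its exponents in the \emph{spectrum}
\[
 \Sigma(g):=\{\theta,\ \theta(1-\gamma_1),\dots,\theta(1-\gamma_N)\}\setminus\{0,1\}\subset(0,1).
\]
The omitted values $0$ and $1$ correspond to the extreme cases $\gamma_i=1$ and $\gamma_i=-\nu$.

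For sets $Z_1,\dots,Z_k\subset[0,1]$ with $|Z_j|\leq n_j$, define the \emph{midpoint set}
\[
 W:=\bigcup_{j=1}^k\Bigl\{\frac{a+b}2:a,b\in Z_j,\ a\neq b\Bigr\}.
\]
We call $(Z_j)$ a \emph{mediated system of type $\mathbf n$} if $Z_j\subset W\cup\{0,1\}$ for every $j$.

\begin{theorem}\label{thm:conic}
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $g$ has type $\mathbf n$, then $\Sigma(g)$ is contained in the midpoint set of a mediated system of type $\mathbf n$.
\item Let $W$ be the midpoint set of a mediated system of type $\mathbf n$, and let $\theta\in W$. Then some $g$ of type $\mathbf n$ satisfies Assumption~\ref{ass:standing}, has escape exponent $\theta$, and has $\Sigma(g)=W$.
\end{enumerate}
\end{theorem}

\begin{proof}
Steps 1--5 prove (i), and Step 6 proves (ii).

\emph{Step 1: a minimal lift.}
Let $\Pi$ be the closed cone generated by $\epi g\times\{1\}$, with coordinates $(t,x,z)$. Its section $z=0$ is $\epi g^\infty$. Since $t,z\geq0$ on $\Pi$ and $K$ contains no line, $\Pi$ contains no line.

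Homogenize the representation of $g$ and add the inequality $z\geq0$. The feasible points with $z>0$ are dense in the resulting cone. Hence $\Pi=\cl\pi(\cA^{-1}\cK)$ for linear maps $\cA,\pi$ and a cone $\cK$ of type $\mathbf n$. Among all such descriptions, choose one with $\dim\cK$ minimal. Since $\Pi$ contains no line, $\ker\cA\subset\ker\pi$. We may therefore regard $\pi$ as a map on the range $\cL$ of $\cA$, so that $\Pi=\cl\pi(\cL\cap\cK)$. There is a point $\xi^\circ\in\cL\cap\interior\cK$, for otherwise $\cK$ could be replaced by a proper face.

We claim that $\pi$ vanishes at no nonzero point of $\cL\cap\cK$. Suppose that $\zeta$ is such a point. Let $\cF:=\cK\cap\zeta^\perp$, a proper face, and let $p$ be the orthogonal projection onto its span. By self-duality,
\[
 p^{-1}(\cF)=\cF^*=\cl(\cK+\R\zeta).
\]
If $\xi\in\cL\cap p^{-1}(\cF)$ and $\delta>0$, then $\xi+\delta\xi^\circ\in\cK+\R\zeta$, so $\pi(\xi+\delta\xi^\circ)\in\Pi$. Thus $\Pi=\cl\pi(\cL\cap p^{-1}(\cF))$, which contradicts minimality. The claim follows, and \cite[Theorem~9.1]{R1970} gives $\Pi=\pi(\cL\cap\cK)$.

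Fix a linear functional $s$ that is positive on $\Pi\setminus\{0\}$. Through $\pi$, view $t$ and $s$ as functionals on $\cL$. Both are nonzero and nonnegative on $\cL\cap\cK$, and hence positive at $\xi^\circ$. Append the redundant inequalities $t\geq0$ and $s\geq0$. This preserves the type of $\cK$ and the properties just proved, and it makes $t$ and $s$ two of the scalar coordinates of $\cK$.

\emph{Step 2: caps of the lift.}
For $0<\mu\leq1$, consider the compact convex set
\[
 B_\mu:=\{\xi\in\cL\cap\cK:t(\xi)/\mu+s(\xi)\leq1\}.
\]
The cone $\Pi$ contains $(1,0,0)$ and the points $(0,u,0)$ with $u\in\cU$. Therefore
\begin{equation}\label{eq:ts-size}
 \max_{B_\mu}t\asymp\mu,\qquad\max_{B_\mu}s=1.
\end{equation}
Let $\ell$ be affine on $X$, and let $\widehat\ell(t,x,z)=z\ell(x/z)$ be its linear homogenization, also viewed on $\cL$. On $\epi g$, the quantity $t+\norm x$ is bounded away from zero, and so $t/\mu+s(t,x,1)\asymp t/\mu+\norm x$. With $r=\mu^{-\theta}$ and the notation \eqref{eq:affine-norm}, this gives
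\begin{equation}\label{eq:cap-size}
 \max_{B_\mu}|\widehat\ell|
 =\sup_{(t,x)\in\epi g}\frac{|\ell(x)|}{t/\mu+s(t,x,1)}
 \asymp\frac{|\ell|_r}r.
\end{equation}
For $\ell=1$ the right side has order $\mu^\theta$. For the coordinate $\ell_i$ in the proof of Theorem~\ref{thm:model}, it has order $\mu^{\theta(1-\gamma_i)}$.

\emph{Step 3: a one-parameter group.}
Write $\preceq$ for the order defined by $\cK$. A convex body $B$ of dimension $m$ with centroid $b$ satisfies $-(B-b)\subset m(B-b)$ \cite[Section~2.3]{S2014}. So, with $C=\dim\cL+1$, there is $\xi_\mu\in B_\mu$ such that
\begin{equation}\label{eq:dominant}
 \xi\preceq C\xi_\mu\qquad\text{for all }\xi\in B_\mu.
\end{equation}
Choose points with this property semialgebraically in $\mu$. They lie in $\interior\cK$, because $B_\mu$ contains a positive multiple of $\xi^\circ$.

Let $e\in\interior\cK$ have component $1$ in each scalar factor, the identity matrix in each semidefinite factor, and $(1,0,\dots,0)$ in each Lorentz factor. Choose semialgebraically an automorphism $Q_\mu$ of $\cK$ with $Q_\mu e=\xi_\mu$, acting factor by factor. On a scalar factor it is a multiplication. On a semidefinite factor it is $Y\mapsto Y_\mu^{1/2}YY_\mu^{1/2}$, where $Y_\mu$ is the component of $\xi_\mu$. On a Lorentz factor it is a positive multiple of a Lorentz transformation.

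Let $|v|:=\min\{a\geq0:-ae\preceq v\preceq ae\}$. The norm $v\mapsto|Q_\mu^{-1}v|$ has unit ball $\{v:-\xi_\mu\preceq v\preceq\xi_\mu\}$. From $B_{\mu/2}\subset B_\mu\subset2B_{\mu/2}$ we get
\begin{equation}\label{eq:doubling}
 \xi_{\mu/2}\preceq C\xi_\mu,\qquad\xi_\mu\preceq2C\xi_{\mu/2}.
\end{equation}
Thus Lemma~\ref{lem:splitting} applies with parameter $1/\mu$. It gives a diagonalizable operator $H$ with rational eigenvalues such that $|Q_\mu^{-1}v|\asymp|\mu^{-H}v|$ uniformly in $v$. The semialgebraic family $Q_\mu^{-1}\mu^H$ and its inverse are bounded, so the family converges to an invertible operator $V$. For $\lambda>0$ it follows that
\begin{equation}\label{eq:group}
 T_\lambda:=\lim_{\mu\downarrow0}Q_\mu^{-1}Q_{\lambda\mu}
 =V\lambda^HV^{-1}=\sum_w\lambda^wE_w.
\end{equation}
Here $w$ runs over the eigenvalues of $H$, which we call the \emph{weights}, and the $E_w$ are nonzero projections. Each $T_\lambda$ preserves every factor of $\cK$. By \eqref{eq:ts-size} and \eqref{eq:dominant}, the semialgebraic functions $t(\xi_\mu)/\mu$ and $s(\xi_\mu)$ have positive finite limits. Hence
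\begin{equation}\label{eq:ts-weights}
 t\circ T_\lambda=\lambda t,\qquad s\circ T_\lambda=s.
\end{equation}

Every element of $\Sigma(g)$ is a weight. To see this, note that each $v\neq0$ has $|Q_\mu^{-1}v|\asymp\mu^{-w}$ for some weight $w$. Apply Lemma~\ref{lem:splitting} to the restrictions of these norms to $\cL$. It shows that each nonzero functional on $\cL$ has dual norm of order $\mu^w$ for some weight $w$. This dual norm is comparable to the maximum of the absolute value over $B_\mu$. Indeed, $B_\mu$ lies in the ball of radius $C$, and each $v$ in the unit ball of $\cL$ is the difference of the points $(\xi_\mu\pm v)/2\in B_\mu$. The assertion now follows from \eqref{eq:cap-size}.

\emph{Step 4: the projections that preserve the cone.}
The subspaces $Q_\mu^{-1}\cL$ form a semialgebraic curve in a Grassmannian, so they converge to a subspace $\cL_0$. It contains $e$. By \eqref{eq:group} it is invariant under every $T_\lambda$, and hence under every $E_w$.

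Let $\eta\in\cK\cap Q_\mu^{-1}\cL$. Since $t(\xi_\mu)\leq\mu$ and $s(\xi_\mu)\leq1$, we have $t(Q_\mu\eta)/\mu+s(Q_\mu\eta)\leq t(\eta)+s(\eta)$. Thus \eqref{eq:dominant} gives
\begin{equation}\label{eq:limit-bound}
 \eta\preceq C\bigl(t(\eta)+s(\eta)\bigr)e.
\end{equation}
This passes to the limit for $\eta\in\cL_0\cap\interior\cK$. Adding small multiples of $e$ extends it to all $\eta\in\cL_0\cap\cK$.

Suppose that $w\notin\{0,1\}$ is a weight and that $E_w\cK\subset\cK$. Then $E_we\in\cL_0\cap\cK$, and $t(E_we)=s(E_we)=0$ by \eqref{eq:ts-weights}. Hence $E_we=0$ by \eqref{eq:limit-bound}. Being order preserving, $E_w$ then vanishes on the neighborhood $\{v:-e\preceq v\preceq e\}$ of the origin, which is impossible. So $E_w$ can preserve $\cK$ only for the weights $0$ and $1$.

\emph{Step 5: the mediated system.}
On $\R_+^l$ each $E_w$ is a coordinate projection, and it preserves that factor. For each $j$ we now find a set $Z_j$ of at most $n_j$ weights such that $E_w$ preserves $\cK_j$ unless $w$ is the midpoint of two distinct elements of $Z_j$.

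Let $\cK_j$ be semidefinite. By \eqref{eq:doubling}, the argument leading to \eqref{eq:group} also applies to the norms $\lVert Y_\mu^{-1/2}v\rVert_2$. It gives
\[
 Y_\mu^{-1/2}Y_{\lambda\mu}^{1/2}\to\sum_{a\in Z_j}\lambda^{a/2}P_a,
\]
where the $P_a$ are nonzero complementary projections. This defines $Z_j$, and $|Z_j|\leq n_j$. On this factor,
\[
 E_wY=\sum_{a,b\in Z_j,\ a+b=2w}P_aYP_b^{\trans}.
\]
Each $a\in Z_j$ is a weight, as one sees from $Y=vv^{\trans}$ with $P_av=v\neq0$. If $w$ is not the midpoint of two distinct elements of $Z_j$, the sum is empty or equals $P_wYP_w^{\trans}$. In either case it preserves positive semidefiniteness.

Let $\cK_j$ be a Lorentz cone. On this factor $T_\lambda$ multiplies the Lorentz form by a positive number. Taking determinants shows that this number is $\lambda^{2w_0}$ for some $w_0$. Eigenvectors of weights $w,w'$ are therefore orthogonal for the form unless $w+w'=2w_0$. The eigenvectors with $w>w_0$ span a totally isotropic subspace, which has dimension at most one. The same holds for $w<w_0$. As the form is nondegenerate, there are two cases. If $T_\lambda$ is scalar on the factor, take $Z_j=\emptyset$. Otherwise the weights on the factor are $a<w_0<b$ with $a+b=2w_0$, and we take $Z_j=\{a,b\}$. On the factor,
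\[
 E_a=\lim_{\lambda\downarrow0}\lambda^{-a}T_\lambda,
 \qquad
 E_b=\lim_{\lambda\to\infty}\lambda^{-b}T_\lambda,
\]
so both maps preserve $\cK_j$.

By Step 4, every weight other than $0$ and $1$ is the midpoint of two distinct elements of some $Z_j$. The largest and smallest weights cannot be such midpoints, so all weights lie in $[0,1]$. Thus $(Z_j)$ is a mediated system of type $\mathbf n$. By Step 3, its midpoint set contains $\Sigma(g)$.

\emph{Step 6: realization.}
Let $(Z_j)$ be a mediated system with midpoint set $W$, and let $\theta\in W$. Put $I=W\cup\{0,1\}$ and $\nu=1/\theta-1$. Give $X=\R^{I\setminus\{\theta\}}$ the maximum norm, and set $x_\theta:=1$. Define $g(x)=x_1$ on the set
\[
 \Bigl\{x\geq0:\ \bigl(x_{(a+b)/2}\bigr)_{a,b\in Z_j}\text{ is positive semidefinite for }j=1,\dots,k\Bigr\},
\]
and $g=+\infty$ elsewhere. This function has type $\mathbf n$. Its domain contains the points $x_a=r^{1-a/\theta}$, $r\geq1$, because the corresponding matrices are of the form $vv^{\trans}$. These points affinely span $X$, since distinct powers of $r$ are linearly independent.

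We claim that
\begin{equation}\label{eq:log-convex}
 x_a\leq x_0^{1-a}x_1^a\qquad(x\in\dom g,\ a\in I).
\end{equation}
Take $\alpha>x_0$ and $\beta>x_1$, and let $a$ be the largest maximizer of $\psi(a):=x_a/(\alpha^{1-a}\beta^a)$ on $I$. Suppose that $a\in W$. A $2\times2$ minor then gives $\psi(a)^2\leq\psi(a^-)\psi(a^+)$ for some $a^-<a<a^+$ in $I$. This contradicts $0\leq\psi(a^+)<\psi(a)$ and $\psi(a^-)\leq\psi(a)$. So $a\in\{0,1\}$ and $\psi<1$ on $I$. Letting $\alpha\downarrow x_0$ and $\beta\downarrow x_1$ proves the claim.

For $a=\theta$, \eqref{eq:log-convex} reads $x_1\geq x_0^{-\nu}$. Together with the points above, this gives $d(r)=r^{-\nu}$ for $r\geq1$. The cone $K$ lies in the nonnegative orthant. Hence Assumption~\ref{ass:standing} holds and the escape exponent is $\theta$.

Finally, $x_0\leq r\phi_r(x)$ and $x_1\leq r^{-\nu}\phi_r(x)$, so \eqref{eq:log-convex} gives $x_a\leq r^{1-a/\theta}\phi_r(x)$. At the point with parameter $r$ above, $\phi_r=2$. Thus $|x_a|_r\asymp r^{1-a/\theta}$ for all $a\in I$. These are $N+1$ distinct exponents of affine functions, so they are exactly the numbers $0,\gamma_1,\dots,\gamma_N$. It follows that $\Sigma(g)=W$.
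\end{proof}

For the two standard classes of conic programs, the answer is arithmetic.

\begin{corollary}\label{cor:exponents}
Allow arbitrarily many auxiliary variables and linear inequalities.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The escape exponents of functions representable with at most $k$ Lorentz cones, of any dimensions, are exactly the fractions $p/q$ with integers $0<p<q\leq2^k$. For each such function, $\Sigma(g)$ has at most $k$ elements, and they have a common denominator at most $2^k$.
\item The escape exponents of functions representable with one linear matrix inequality of order $n\geq2$ are exactly the fractions $p/(2q)$ with integers $1\leq q\leq2^{n-2}$ and $0<p<2q$. For each such function, one value of $q$ serves for all elements of $\Sigma(g)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Call a finite set $Z\subset(0,1)$ \emph{mediated} if each $a\in Z$ satisfies $2a=a^-+a^+$ for some $a^-<a^+$ in $Z\cup\{0,1\}$. We need two known facts.

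First, if $0<p<q\leq2^m$, then $p/q$ belongs to a mediated set with at most $m$ elements \cite[Section~4]{W2024}.

Second, a mediated set with at most $m$ elements lies in $q^{-1}\mathbb Z$ for some $1\leq q\leq2^m$. This is the determinant argument of \cite[Section~3]{W2024}, which we recall. The relations $2a=a^-+a^+$ form a square integer linear system for the elements of $Z$. By the directed matrix-tree theorem, its determinant $q$ counts the ways of sending each $a\in Z$ to one of $a^-,a^+$ without creating a cycle. There are at most $2^m$ such assignments, and always choosing $a^+$ is one of them. Cramer's rule gives the claim.

The midpoint sets of systems of type $(2,\dots,2)$ are exactly the mediated sets with at most $k$ elements. The semidefinite cone of order two is isomorphic to a Lorentz cone. So (i) follows from Theorem~\ref{thm:conic} and the two facts.

Now let $Z_1$ be a system of type $(n)$ with $W\neq\emptyset$. Its smallest and largest elements are not in $W$, so they are $0$ and $1$. Hence $Z=Z_1\setminus\{0,1\}$ is mediated and has at most $n-2$ elements. Therefore $W\subset(2q)^{-1}\mathbb Z$ for some $q\leq2^{n-2}$.

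Conversely, let $q\leq2^{n-2}$ and $0<p<2q$. Choose a mediated set $Z$ with at most $n-2$ elements that contains $p/q$ if $p<q$, contains $(p-q)/q$ if $p>q$, and is empty if $p=q$. Then $Z\cup\{0,1\}$ is a system of type $(n)$ whose midpoint set contains $p/(2q)$. Theorem~\ref{thm:conic} gives (ii).
\end{proof}

\begin{remark}
With $k=1$, the square-root law found in \cite{N2026} for ellipsoidal epigraphs holds for every inward tilt of every problem that satisfies Assumption~\ref{ass:standing} and uses one Lorentz cone. Two Lorentz cones give the exponents $\frac14,\frac13,\frac12,\frac23,\frac34$, whereas a matrix inequality of order three gives only $\frac14,\frac12,\frac34$. For order $n$, the best accuracy within a ball of radius $r$ is $d(r)\sim cr^{-\nu}$ with
\[
 \frac1{2^{n-1}-1}\leq\nu\leq2^{n-1}-1,
\]
and both bounds are attained.
\end{remark}

\end{document}
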